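# How Large Are the Mean-Field Function Spaces of Partially-Trained Three-Layer Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Vanden-Eijnden and Bruna introduced function spaces that contain the infinite-width limits of three-layer networks with a random, untrained first layer. They proved Rademacher complexity bounds of order $n^{-1/2}$ and left open how these spaces compare with those of two-layer networks. In this work, we find the exact learning rates over these spaces and settle the comparison, for a ReLU first layer in any fixed dimension $d\ge2$. If the second activation is smooth, such as tanh, each bounded-complexity class lies between two balls of the reproducing kernel Hilbert space of the frozen layer, so kernel regression is rate-optimal on it. If the second activation is ReLU, the metric entropy has exact order $\varepsilon^{-d/s_*}$ with $s_*=\frac{d+1}{2}+\frac{3}{d+2}$. The minimax excess risk then has order $n^{-(d^2+3d+8)/(2d^2+5d+8)}$, which is polynomially slower than for two-layer networks. These statements hold under both the classical mean-field scaling and the maximal-update scaling. The two ReLU spaces nevertheless differ: the first strictly contains the Barron space, while the second is incomparable with it.

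## 1 Introduction

A wide neural network (NN) can be studied through the functions it represents at bounded cost. For two-layer (2L) ReLU NNs, the resulting spaces are well understood. Freezing the hidden layer gives a reproducing kernel Hilbert space (RKHS), and training it gives the larger Barron space (Bach, 2017). The sizes of both, measured by metric entropy, are known up to constants (Siegel and Xu, 2024; Liu et al., 2025).

Chen, Vanden-Eijnden and Bruna (2026), hereafter CVB, study the *partially-trained three-layer* (P-3L) NN

$$
f(x)=\frac1{m_2}\sum_{i=1}^{m_2}a_i\,\sigma(h_i(x)),\qquad h_i(x)=\frac1{m_1^{\alpha}}\sum_{j=1}^{m_1}W_{ij}\,\sigma_1(z_j\cdot x),\tag{1}
$$

where the $z_j$ are random and frozen. In their mean-field (MF) limit, each neuron is a function $h+v$ on the input domain. The displacement $v$ is produced by training and lies in the RKHS $\mathcal H$ of the first layer. The initial function $h$ is zero when $\alpha>1/2$. When $\alpha=1/2$, which is the maximal-update scaling (Yang and Hu, 2021), $h$ is a Gaussian process whose paths lie outside $\mathcal H$. To cover both cases, CVB measure the complexity of $f$ by how far the neurons must be transported in the norm of $\mathcal H$.

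They show that the functions of complexity at most $c$ have Rademacher complexity $O(c/\sqrt n)$, which gives an excess risk of order $n^{-1/2}$ from $n$ samples. We ask how far this rate can be improved, and whether the new spaces go beyond those of 2L NNs. The second question is listed as unresolved in Section 10 of CVB. We show that both answers depend on whether $\sigma$ is smooth or has a kink.

### 1.1 Related works

**Function spaces of 2L NNs.** Siegel and Xu (2024) prove that the Barron ball has metric entropy of order $\varepsilon^{-2d/(d+3)}$. Parhi and Nowak (2023) obtain the corresponding regression rate up to logarithms. Liu et al. (2025) identify $\mathcal H$ with a Sobolev space, which is our starting point. Neumayer et al. (2024) study a transport-based complexity for 2L NNs, whose neurons are finite-dimensional.

**Function spaces of deeper NNs.** Spaces for fully-trained deep NNs are proposed by E and Wojtowytsch (2020), Chen (2024), and Nakhleh and Nowak (2026). The last of these gives an entropy upper bound with leading term $\varepsilon^{-2}$, and a lower bound inherited from 2L NNs. Individual three-layer functions outside the Barron space are known (Ongie et al., 2020; E and Wojtowytsch, 2022; Chen, 2024). In particular, for ReLU and $\alpha>1/2$, the bare fact that the P-3L space exceeds the Barron space follows from the flatness of singular sets of Barron functions (E and Wojtowytsch, 2022). We know of no earlier sharp entropy estimate for the P-3L spaces, and of no comparison theorem for $\alpha=1/2$.

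**Techniques.** Our upper bound uses adaptive piecewise-polynomial approximation (Birman and Solomjak, 1967) and tree encoding (Cohen et al., 2001). Its geometric picture is related to the entropy of sets with smooth boundaries (Dudley, 1974). We control the Gaussian initialization by the moment method for locally nondeterministic fields (Berman, 1973; Pitt, 1978). The passage from entropy to minimax risk is classical (Yang and Barron, 1999).

### 1.2 Our contributions

For both $\alpha>1/2$ and $\alpha=1/2$:

- We prove that for smooth $\sigma$, the P-3L classes span exactly $\mathcal H$ (Theorem 2). This holds even when almost every neuron lies outside $\mathcal H$.
- We prove matching upper and lower entropy bounds for ReLU, with no logarithmic gap (Theorem 6).
- We deduce the exact minimax rates (Theorem 7) and determine all inclusions with the Barron space (Theorem 8).

| Model | Entropy exponent | Minimax risk exponent | Relation to the Barron space |
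|---|---|---|---|
| P-3L, tanh-like, $\alpha\ge\frac12$ | $\frac{2d}{d+3}$ | $\frac{d+3}{2d+3}$ | strictly smaller |
| P-3L, ReLU, $\alpha>\frac12$ | $\frac{2d(d+2)}{d^2+3d+8}$ | $\frac{d^2+3d+8}{2d^2+5d+8}$ | strictly larger |
| P-3L, ReLU, $\alpha=\frac12$ | $\frac{2d(d+2)}{d^2+3d+8}$ | $\frac{d^2+3d+8}{2d^2+5d+8}$ | incomparable |

*Table 1: Summary of results. The bounds of CVB give entropy exponent at most $2$ and risk exponent at least $1/2$.*

## 2 Problem setup

Let $d\ge2$ and $\Omega=[0,1]^d$. The network receives $\tilde x=(x,1)$, so that its first layer has a bias. We take $\sigma_1=\mathrm{ReLU}$ and $z\sim\mathcal N(0,I_{d+1})$. Then $\mathcal H$ is the RKHS on $\Omega$ of the kernel

$$\mathcal G(x,x')=\mathbb E[\sigma_1(z\cdot\tilde x)\,\sigma_1(z\cdot\tilde x')].$$

We write $B_c$ for the closed centered ball of radius $c$ in $\mathcal H$.

The output weight $a$ is a bounded, symmetric random variable that is not identically zero, and we set $\bar a=\mathbb E\max(a,0)$. Independently of $a$, let $h=0$ if $\alpha>1/2$, and let $h\sim\mathcal{GP}(0,\mathcal G)$ if $\alpha=1/2$. For Lipschitz $\sigma$ and $c>0$, define

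$$
\mathcal F_c=\big\{\,x\mapsto\mathbb E[a\,\sigma(h(x)+v(x))]\ :\ v\in B_c\text{ almost surely}\,\big\}.\tag{2}
$$

Here $v$ ranges over random elements of $\mathcal H$, coupled with $(a,h)$ in any way. The class of transport complexity at most $c$ in Section 8.2 of CVB lies between $\mathcal F_c$ and $\mathcal F_{2c}$. For ReLU and $\alpha>1/2$, homogeneity places the generalized Barron balls of their Section 8.1 between two multiples of $\mathcal F_1$. Our results therefore apply to these classes. Our upper bounds use only the boundedness of $a$, so they also allow the output weights to move by a bounded amount.

The class $\mathcal F_c$ is symmetric and closed under countable convex combinations. Since $\mathbb E[a\sigma(h)]=0$, its members have supremum norm $O(c)$.

The Barron space $\mathcal B$ consists of the functions $\int_{\mathbb S^d}\mathrm{ReLU}(z\cdot\tilde x)\,\mu(dz)$, normed by the least total variation of the signed measure $\mu$. It is a Banach space that contains $\mathcal H$.

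### 2.1 Additional notations and known facts

We use the exponents

$$
s=\frac{d+3}2,\qquad \theta=\frac{d-1}{d+2},\qquad s_*=s-\theta=\frac{d+1}{2}+\frac3{d+2}.\tag{3}
$$

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $|E|$ for Lebesgue measure, and $N(\varepsilon,\mathcal F)$ for the covering number in $L^2(\Omega)$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $c$, $\sigma$ and the law of $a$. For kernels, $K\preceq K'$ means that $K'-K$ is positive semi-definite.

We rely on the following results.

- **(F1)** $\mathcal H=H^s(\Omega)$ with equivalent norms (Liu et al., 2025, Theorem 2.5). Hence $\mathcal H$ is a Banach algebra, embeds in $C^{1,1/2}$, and has the smooth functions as a dense subset. A fixed smooth bump, rescaled to radius $r\le1$ and height $1$, has norm $O(r^{-3/2})$.
- **(F2)** For $t>d/2$, the unit ball of $H^t(\Omega)$ has metric entropy $\asymp\varepsilon^{-d/t}$ in both $L^2$ and $L^\infty$ (Birman and Solomjak, 1967; Edmunds and Triebel, 1996).
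- **(F3)** The unit ball of $\mathcal B$ has metric entropy $\asymp\varepsilon^{-d/s}$ in $L^2$ (Siegel and Xu, 2024).

Let $\mathcal D_\rho$ be the set of closed dyadic subcubes of $\Omega$ with side $\rho$. For a cube $Q$ with side $\ell_Q$, let $|v|_Q$ be the top-order seminorm of $H^s(Q)$, in Slobodeckij form if $s$ is not an integer. It increases with $Q$, and $\sum_Q|v|_Q^2\lesssim\|v\|_{\mathcal H}^2$ over non-overlapping cubes. Let $\pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $s$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and scaling give

$$
\|v-\pi_Qv\|_{L^\infty(Q)}+\ell_Q\|\nabla(v-\pi_Qv)\|_{L^\infty(Q)}\lesssim\ell_Q^{3/2}|v|_Q.\tag{4}
$$

Let $P_j$ apply $\pi_Q$ on every $Q\in\mathcal D_{2^{-j}}$, and put $\Delta_j=P_{j+1}-P_j$. This is an orthogonal projection of rank $O(2^{jd})$ that acts separately on these cubes.

When $\alpha=1/2$, the process $h$ is the standard Gaussian series in an orthonormal basis of $\mathcal H$. By (F1), $\mathbb E|\nabla h(x)-\nabla h(x')|^2\lesssim|x-x'|$. The theorems of Kolmogorov and Fernique then show that $\|h\|_{C^{1,\gamma}}$ has finite moments of all orders for each $\gamma<1/2$. For continuous linear functionals $L,L_1,\dots,L_k$ on $C^1(\Omega)$,

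$$
\operatorname{Var}\big(Lh\mid L_1h,\dots,L_kh\big)=\sup\{(Lv)^2:\ v\in B_1,\ L_1v=\dots=L_kv=0\}.\tag{5}
$$

## 3 Collapse to the Kernel Space: Smooth $\sigma$

When $h=0$, smooth activations preserve $\mathcal H$ by the composition theory of Sobolev spaces. When $\alpha=1/2$, this argument is unavailable because $h\notin\mathcal H$. The missing smoothness must come from averaging over neurons, although $v$ may depend on $h$ arbitrarily. For exponential activations, we can separate $h$ from $v$ and obtain the following.

**Lemma 1 (Exponential activations).** *Let $v\in B_c$ almost surely and $f_\xi=\mathbb E[a\,e^{i\xi(h+v)}]$. There are constants $C,M$, independent of $c$ and $v$, such that*

$$\|f_\xi\|_{\mathcal H}\le C(1+|\xi|)^M(1+c|\xi|)^M\quad\text{for real }\xi,$$

*and $\|f_\xi\|_{\mathcal H}\le C$ for complex $\xi$ with $|\xi|\le2/(1+c)$.*

This lemma is proved in Appendix A. Since the growth in $\xi$ is polynomial, we can integrate over frequencies under the following assumption.

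**Assumption 1.** *$\sigma''$ is a Schwartz function, and $\mathbb E\,\sigma'(h(x))\ne0$ for all $x\in\Omega$.*

The assumption holds for tanh, sigmoid and softplus, where $\sigma'>0$. It also holds for GELU and SiLU, where $\sigma'(u)+\sigma'(-u)=1$.

**Theorem 2 (Collapse to $\mathcal H$).** *Let $\alpha\ge1/2$ and let Assumption 1 hold. For every $c>0$ there are $0<r\le R<\infty$ such that*

$$B_r\subseteq\mathcal F_c\subseteq B_R,$$

*with $R$ bounded by a polynomial in $c$. In particular, $\log N(\varepsilon,\mathcal F_c)\asymp\varepsilon^{-d/s}$ as $\varepsilon\to0$.*

The proof is in Appendix B.

## 4 A New Entropy Exponent: ReLU

In this section, $\sigma$ is ReLU.

### 4.1 Lower bound

A ReLU neuron has a kink along its zero set, and $v$ can bend this set. Shifting it by $\delta$ on a patch of side $\rho$ costs about $\delta^2\rho^{-3}$ in squared $\mathcal H$ norm. A hypersurface has about $\rho^{1-d}$ such patches. We can thus shift all of them independently at bounded cost when $\rho=\delta^{2/(d+2)}$.

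This divides $\Omega$ into cubes of side $\rho$, inside each of which the distribution of kink positions can be adjusted separately. The resulting family gives the following bound, proved in Appendix C.

**Lemma 3 (Entropy lower bound).** *For $\alpha\ge1/2$, $c>0$ and small $\varepsilon$, we have $\log N(\varepsilon,\mathcal F_c)\gtrsim\varepsilon^{-d/s_*}$.*

### 4.2 Upper bound

The difficulty in the converse is that a zero set can be very large where the gradient is small. We need a trade-off between its size and its steepness, uniformly over displacements chosen after seeing $h$.

Write $\Gamma_Q(g)=\max_Q|\nabla g|$. We call $Q$ *crossing* for $g$ if $\min_Q|g|\le\ell_Q\Gamma_Q(g)$. A cube that contains a crossing cube is crossing, and $g$ has a constant strict sign on every non-crossing cube. Put

$$p=\frac5{d+4},\qquad\kappa=\frac{d^2}{d+1}.$$

**Lemma 4 (Size of zero sets).** *There is a random variable $A=A(h)\ge1$, with finite moments of all orders, that has the following property almost surely. For all $g=h+v$ with $v\in B_c$, all dyadic $\rho\le1$ and all $\lambda>0$, we have $\|\nabla g\|_\infty\le A$ and*

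$$
\#\{Q\in\mathcal D_\rho:\ Q\text{ is crossing for }g,\ \Gamma_Q(g)>\lambda\}\le A\rho^{1-d}\lambda^{-p}.\tag{6}
$$

*If $\alpha=1/2$, we also have*

$$
|\{x\in\Omega:|\nabla g(x)|\le\lambda\}|\le A\lambda^\kappa.\tag{7}
$$

This lemma is proved in Appendix D. It allows us to encode $v$ only near the steep parts of the zero set. Because $p<6/(d+5)$, the flatter parts make a summable contribution.

To pass from single neurons to their averages, we use the Gaussian width. For a set $\mathcal T\subseteq L^2(\Omega)$, let $w_j(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}|\langle\zeta,u\rangle|$, where $\zeta$ is a standard Gaussian vector in the range of $\Delta_j$.

**Lemma 5 (Gaussian width at each scale).** *For $\alpha\ge1/2$ and $j\ge0$, we have $w_j(\mathcal F_c)\lesssim2^{-j(3/2-\theta)}$.*

The proof is in Appendix E. Combining Lemmas 3 and 5 through Sudakov's inequality (Appendix F), we obtain the exact order of the entropy.

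**Theorem 6 (Sharp entropy).** *Let $\sigma$ be ReLU, $\alpha\ge1/2$ and $c>0$. As $\varepsilon\to0$,*

$$\log N(\varepsilon,\mathcal F_c)\asymp\varepsilon^{-d/s_*}=\varepsilon^{-\frac{2d(d+2)}{d^2+3d+8}}.$$

## 5 Minimax Rates

Consider the distributions of $(x,y)$ for which $x$ is uniform on $\Omega$, $|y|\le1$, and $f=\mathbb E[y\mid x]$ belongs to $\mathcal F_c$. In the setting of CVB, the excess population risk of an estimator $\hat f$ is $\frac12\|\hat f-f\|^2$. Define

$$\mathcal M_n=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|^2,$$

where the supremum is over these distributions and the infimum is over all estimators that use $n$ i.i.d. samples.

**Theorem 7 (Minimax rates).** *Let $\alpha\ge1/2$ and $c>0$. Then*

$$
\mathcal M_n\asymp
\begin{cases}
n^{-\frac{d+3}{2d+3}}&\text{under Assumption 1},\\[4pt]
n^{-\frac{d^2+3d+8}{2d^2+5d+8}}&\text{if }\sigma\text{ is ReLU}.
\end{cases}
$$

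This theorem is proved in Appendix G. For $d=2$, for example, the rate $n^{-1/2}$ improves to $n^{-5/7}$ for tanh and to $n^{-9/13}$ for ReLU, and no algorithm can do better. By Theorem 2 and the standard rates for kernel ridge regression (Caponnetto and De Vito, 2007), the first rate is already attained with the fixed kernel $\mathcal G$.

## 6 Comparison with Two-Layer Networks

Let $\mathcal F$ be the linear span of $\bigcup_{c>0}\mathcal F_c$.

**Theorem 8 (Comparison with the Barron space).**

1. *Under Assumption 1, $\mathcal F=\mathcal H\subsetneq\mathcal B$ for all $\alpha\ge1/2$.*
2. *For ReLU, $\mathcal F_c\not\subseteq\mathcal B$ for all $\alpha\ge1/2$ and $c>0$. Moreover, if the Barron ball of radius $R$ approximates every member of $\mathcal F_c$ within a small error $\varepsilon$ in $L^2$, then $R\gtrsim\varepsilon^{-2(d-1)/(d^2+3d+8)}$.*
3. *For ReLU and $\alpha>1/2$, we have $\mathcal B\subseteq\mathcal F$.*
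4. *For ReLU and $\alpha=1/2$, every $f\in\mathcal F$ is differentiable at almost every point of every line segment in the interior of $\Omega$. Hence $\mathcal F$ contains no neuron $\mathrm{ReLU}(z\cdot\tilde x)$ whose kink meets that interior.*

The proof is in Appendix H. Thus the two scalings give different ReLU spaces with the same entropy exponent.

## 7 Conclusions and Limitations

We determined the size of the P-3L function spaces, the best learning rates over them, and their relation to the Barron space. With a smooth second activation, they span the RKHS of the frozen layer. With ReLU, the freedom to bend the kinks raises the entropy exponent.

The analysis has three main limitations. First, $d$ and $c$ are fixed and the constants may grow quickly with them. Theorem 2 therefore does not exclude an advantage of feature learning in high dimension or at large complexity. Second, we treat a ReLU first layer and uniformly distributed inputs. Third, the results concern the function classes, and we do not show that gradient flow attains the minimax rates.

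## Appendix A. Proof of Lemma 1

We complexify $\mathcal H$. Constants in this appendix do not depend on $c$. For a random continuous function $Y$ with $\mathbb E\|Y\|_\infty^2<\infty$, set

$$[Y]=\sup\{\|\mathbb E[bY]\|_{\mathcal H}:\ \mathbb E|b|^2\le1\},\qquad K_Y(x,x')=\mathbb E\big[Y(x)\overline{Y(x')}\big].$$

The functions $\mathbb E[bY]$ in this supremum form the unit ball of the RKHS of $K_Y$. By the inclusion theorem of Aronszajn (1950), $[Y]\le C$ if and only if $K_Y\preceq C^2\mathcal G$.

**Step 1: Removing the dependence between $h$ and $v$.** Let $K_s$ be the stationary kernel with Fourier transform $(1+|\omega|^2)^{-s}$. By (F1), each of $\mathcal G$ and $K_s$ is dominated on $\Omega$ by a multiple of the other. As $2s>d$, the convolution of $(1+|\omega|^2)^{-s}$ with itself is $O((1+|\omega|^2)^{-s})$. The Schur product theorem then gives $\mathcal G^2\preceq C\mathcal G$ for the pointwise square. Since $1\in\mathcal H$, it follows that $\mathcal G^k\preceq C^{k+1}\mathcal G$ for all $k\ge0$.

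Let $(\psi_k)$ be an orthonormal basis of $\mathcal H$. The function $\sum_k\psi_ku_k$ is the restriction of $\sum_k\psi_k\otimes u_k$ to the diagonal. Its norm in the RKHS of $\mathcal G^2$ is therefore at most $(\sum_k\|u_k\|_{\mathcal H}^2)^{1/2}$. Given a random $w=\sum_kb_k\psi_k$ in $\mathcal H$, take $u_k=\mathbb E[b_kY]$. We obtain, for any dependence between $w$ and $Y$,

$$
\|\mathbb E[wY]\|_{\mathcal H}\lesssim[Y]\,\big(\mathbb E\|w\|_{\mathcal H}^2\big)^{1/2}.\tag{8}
$$

**Step 2: Small frequencies.** For Gaussian $h$ and complex $\xi$, the kernel of $e^{i\xi h}$ is

$$q(x)\,\overline{q(x')}\,\exp\big(|\xi|^2\mathcal G(x,x')\big),\qquad q(x)=\exp\big(-\xi^2\mathcal G(x,x)/2\big).$$

Here $\mathcal G(x,x)=(1+|x|^2)/2$ is smooth, so multiplication by $q$ is bounded on $\mathcal H$. Expanding the exponential and using Step 1 gives $[e^{i\xi h}]\lesssim1$ for $|\xi|\le2$. This is immediate when $h=0$. The algebra property gives $\|e^{i\xi v}\|_{\mathcal H}\lesssim1$ for $c|\xi|\le2$.

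**Step 3: Large frequencies.** Bony's decomposition (Bahouri et al., 2011, Section 2.8), applied after Stein's extension from $\Omega$, gives a bilinear map $\Pi$ such that

$$uw=\Pi(u,w)+\Pi(w,u),\qquad\|\Pi(u,w)\|_{H^t}\le C_t\|u\|_{H^t}\|w\|_\infty\quad(t>0).$$

For real $\xi$, let $Y,Y'$ be independent copies of $e^{i\xi h}$. They have modulus one, and $YY'$ has the law of $e^{i\sqrt2\xi h}$. As Bochner integrals in $H^1$,

$$\mathbb E[b\,\Pi(Y,Y')]=\mathbb E\big[\Pi(\mathbb E[bY\mid Y'],Y')\big].$$

By independence, $\|\mathbb E[bY\mid Y']\|_{\mathcal H}\le[Y]\,\mathbb E[|b|^2\mid Y']^{1/2}$. The displayed function thus has $\mathcal H$ norm $O([Y])$ when $\mathbb E|b|^2\le1$. The same holds with $Y$ and $Y'$ exchanged, so

$$[e^{i\sqrt2\xi h}]\le C\,[e^{i\xi h}].$$

The bound on $\Pi$ also gives $\|e^{2i\xi v}\|_{\mathcal H}\le C\|e^{i\xi v}\|_{\mathcal H}$. Iterating from Step 2, we find $[e^{i\xi h}]\lesssim(1+|\xi|)^M$ and $\|e^{i\xi v}\|_{\mathcal H}\lesssim(1+c|\xi|)^M$ for some $M$.

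Both claims now follow from (8) with $Y=e^{i\xi h}$ and $w=ae^{i\xi v}$. ∎

## Appendix B. Proof of Theorem 2

Write $\sigma''(u)=\int e^{i\xi u}m(\xi)\,d\xi$, where $m$ is a Schwartz function. Then

$$\sigma(u)=\sigma(0)+\sigma'(0)u-\int\frac{e^{i\xi u}-1-i\xi u}{\xi^2}\,m(\xi)\,d\xi.$$

On the disc $|\xi|<2/(1+c)$, the map $\xi\mapsto f_\xi$ is bounded in $\mathcal H$ and its point evaluations are holomorphic. It is therefore holomorphic with values in $\mathcal H$. Let $\dot f_0$ be its derivative at zero. Cauchy's estimates give $\|\dot f_0\|_{\mathcal H}\le C(1+c)$ and

$$\|f_\xi-f_0-\xi\dot f_0\|_{\mathcal H}\le C(1+c)^2|\xi|^2\qquad\text{for }|\xi|\le1/(1+c).$$

Together with Lemma 1, this shows that the integral in

$$\mathbb E[a\sigma(h+v)]=\sigma(0)f_0-i\sigma'(0)\dot f_0-\int\frac{f_\xi-f_0-\xi\dot f_0}{\xi^2}\,m(\xi)\,d\xi$$

converges absolutely in $\mathcal H$, with a bound polynomial in $c$. This proves the second inclusion.

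For the first inclusion, let $\Phi(x,t)=\mathbb E\,\sigma(h(x)+t)$, which is smooth in $(x,t)$. Displace the neurons with $a>0$ by a deterministic $v\in B_c$ and leave the others fixed. This shows that $\mathcal F_c$ contains

$$\bar a\,\big(\Phi(\cdot,v(\cdot))-\Phi(\cdot,0)\big).$$

Since $s>d/2$, this superposition operator is continuously differentiable on $H^s(\Omega)$ (Runst and Sickel, 1996, Chapter 5). Its derivative at zero is multiplication by the smooth, nowhere vanishing function $\bar a\,\mathbb E\sigma'(h(\cdot))$. By the inverse function theorem, the image of $B_c$ contains a ball $B_r$. The entropy estimate follows from (F2). ∎

## Appendix C. Proof of Lemma 3

**Step 1: A subpopulation with regular zero sets.** We construct a random function $\varphi(x)=u(x)+z\cdot x$ and a random bias $b$ such that:

- $u,z,b$ are independent, and $z\in\mathbb R^d$ has a smooth, compactly supported density;
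- $|\varphi|\le A_0$, $|\nabla\varphi|\le A_0$ and $\partial_1\varphi\ge1$ on $\Omega$, for a constant $A_0$;
- $b$ is uniform on $[-A_0-1,A_0+1]$;
- for some constants $c_0,m_0>0$ and a fixed function $f_0$, every random $w\in B_{c_0}$ satisfies

$$
f_0+m_0\,\mathbb E\big[\sigma(b+\varphi+w)-\sigma(b+\varphi)\big]\in\mathcal F_c.\tag{9}
$$

If $\alpha>1/2$, take $u=0$ and let $z$ be supported in $\{z_1\ge1\}$. Give the neurons with $a>0$ the displacement $\tau(b+\varphi+w)$, for a small constant $\tau>0$. Homogeneity yields (9) with $c_0=1$.

If $\alpha=1/2$, expand $h$ in an orthonormal basis of $\mathcal H$ whose first $d+1$ elements span the affine functions. Then $h=u+z\cdot x+b$, where $(z,b)$ is a nondegenerate Gaussian vector independent of $u$. Choose $A_1$ with $\mathbb P(\|u\|_{C^1}\le A_1)>0$. Consider the product law in which $u$ is conditioned on this event, $z$ has a smooth compactly supported density in $\{z_1\ge A_1+1\}$, and $b$ is uniform as above. This law has a bounded density relative to the original one, so it is a mixture component of positive weight. Displacing by $w$ only the neurons in this component with $a>0$ gives (9).

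**Step 2: Moving the kinks separately in each cube.** Let $\rho$ be small and dyadic, and set

$$\delta=\rho^{(d+2)/2},\qquad\beta=(\delta/\rho)^{(d-1)/2},\qquad\text{so that}\quad\delta^2\beta=\delta^{s_*}.$$

For $Q\in\mathcal D_\rho$, let $x_Q$ be its center and $Q^\circ$ the concentric cube of half the side. Put $\Omega^\circ=\bigcup_QQ^\circ$. Let $\chi_Q$ be a rescaled copy of a fixed smooth bump, supported inside $Q$ and equal to $1$ on $Q^\circ$.

Fix a nonzero $\psi$ that is the $(d+1)$-th derivative of a function in $C_c^\infty(0,1)$. Let $U$ be uniform on $[0,1]$ and independent of everything else. Define

$$I_Q=\{k\in\mathbb Z:\ |\delta k-\varphi(x_Q)|\le(A_0\sqrt d+2)\rho\}.$$

This set has $O(\rho/\delta)$ elements. It contains every $k$ for which $\psi(\varphi(x)/\delta+U-k)\ne0$ at some $x\in Q$.

For arbitrary measurable coefficients $\omega_{Q,k}=\omega_{Q,k}(\varphi,U)\in[-1,1]$, put

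$$\Psi_Q(y)=\epsilon_0\delta^2\sum_{k\in I_Q}\omega_{Q,k}\,\psi(-y/\delta+U-k).$$

The terms have disjoint supports. For a small constant $\epsilon_0$, we therefore have $|\Psi_Q'|\lesssim\epsilon_0\delta$ and $|\Psi_Q''|\le1/2$. The support of $\Psi_Q$ lies within $O(\rho)$ of $-\varphi(x_Q)$, and so inside the range of $b$. Let $T_Q$ be the inverse of the increasing map $y\mapsto y+\Psi_Q'(y)$, and define

$$w=\sum_Q\big(T_Q(b)-b\big)\chi_Q.$$

Each coefficient is $O(\epsilon_0\delta)$, and it vanishes unless $|b+\varphi(x_Q)|\lesssim\rho$. Since $\partial_1\varphi\ge1$, each row of cubes in the first coordinate direction has $O(1)$ nonzero coefficients. The $\chi_Q$ have disjoint supports, so interpolation between integer Sobolev norms gives

$$\|w\|_{\mathcal H}^2\lesssim\epsilon_0^2\,\delta^2\rho^{-3}\rho^{1-d}=\epsilon_0^2.$$

Thus $w\in B_{c_0}$ for small $\epsilon_0$.

For $x\in Q^\circ$, substitute $b=y+\Psi_Q'(y)$ and integrate by parts twice:

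$$\int\big[\sigma(T_Q(b)+\varphi(x))-\sigma(b+\varphi(x))\big]\,db=\int\sigma(y+\varphi(x))\,\Psi_Q''(y)\,dy=\Psi_Q(-\varphi(x)).$$

By (9), the restrictions of $\mathcal F_c-f_0$ to $\Omega^\circ$ include all the functions $c_1\delta^2F_\omega$. Here $c_1>0$ is a constant and

$$F_\omega(x)=\mathbb E\sum_{k\in I_Q}\omega_{Q,k}\,\psi(\varphi(x)/\delta+U-k)\qquad(x\in Q^\circ).$$

**Step 3: Each $F_\omega$ has norm $O(\beta)$.** Let $V:L^2(\mathbb P;\ell^2(\mathbb Z))\to L^2(Q^\circ)$ map $(\omega_k)$ to $\mathbb E\sum_k\omega_k\psi(\varphi/\delta+U-k)$. After averaging over $U$, the kernel of $VV^*$ is

$$\mathbb E\,\Theta\Big(\frac{\varphi(x)-\varphi(x')}\delta\Big),\qquad\Theta(t)=\int\psi(t+y)\psi(y)\,dy.$$

The function $\Theta$ is the $(d+1)$-th derivative of a smooth compactly supported function. Given $u$, its argument equals a constant plus $(|x-x'|/\delta)\,z\cdot e$ for a unit vector $e$. The density of $z\cdot e$ has bounded support and bounded derivatives, uniformly in $e$.

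Integrating by parts $d+1$ times bounds the kernel by $C(1+|x-x'|/\delta)^{-d-1}$. Schur's test gives $\|V\|^2\lesssim\delta^d$. Summing over $Q$,

$$
\|F_\omega\|_{L^2(\Omega^\circ)}^2\lesssim\rho^{-d}\,\delta^d\,(\rho/\delta)=\beta^2.\tag{10}
$$

**Step 4: The family correlates with random signs.** Tile the cubes $Q^\circ$ by equal cubes $R$ with side between $c_2\delta/2$ and $c_2\delta$. Let $\zeta=\sum_R\epsilon_R\mathbf 1_R$ with independent uniform signs $\epsilon_R$, and put

$$q_R(t)=\int_R\psi(\varphi(x)/\delta-t)\,dx.$$

On $R$, the function $\varphi/\delta$ varies by $O(c_2)$. For a small constant $c_2$, this gives $\int|q_R|\ge\frac12|R|\,\|\psi\|_{L^1}$. Since $\partial_1\varphi\ge1$, for each $t$ only $O((\rho/\delta)^{d-1})=O(\beta^{-2})$ of the cubes $R\subseteq Q^\circ$ have $q_R(t)\neq0$.

Choose $\omega_{Q,k}=\operatorname{sign}\sum_{R\subseteq Q^\circ}\epsilon_Rq_R(k-U)$. The Khintchine and Cauchy–Schwarz inequalities give

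$$
\mathbb E_\epsilon\sup_\omega\langle\zeta,F_\omega\rangle\ \ge\ \sum_Q\mathbb E\int\Big|\sum_{R\subseteq Q^\circ}\epsilon_Rq_R(t)\Big|\,dt\ \gtrsim\ \beta\sum_R\mathbb E\int|q_R|\ \gtrsim\ \beta.\tag{11}
$$

**Step 5: Counting.** Suppose that $\mathcal N$ balls of radius $c_3\beta$ cover the family $\{F_\omega\}$, with $c_3\le1$. By (10), we may assume that their centers have norm $O(\beta)$. For each center $F$, the variable $\langle\zeta,F\rangle$ is sub-Gaussian with variance proxy $\sum_R(\int_RF)^2\lesssim\delta^d\beta^2$. As $\|\zeta\|\le1$,

$$\mathbb E_\epsilon\sup_\omega\langle\zeta,F_\omega\rangle\le c_3\beta+C\beta\,\delta^{d/2}\sqrt{\log\mathcal N}.$$

For a small constant $c_3$, (11) forces $\log\mathcal N\gtrsim\delta^{-d}$. Hence $\log N(c_1c_3\delta^{s_*},\mathcal F_c)\gtrsim\delta^{-d}$. The admissible values of $\delta$ form a geometric sequence, so the lemma follows by monotonicity. ∎

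## Appendix D. Proof of Lemma 4

### D.1 The case $\alpha>1/2$

Here $g=v$ has a bounded gradient, so we may assume $\lambda\lesssim1$. We prove (6) with a deterministic constant and the exponent

$$p_0=\frac1{s-1}=\frac2{d+1}\le p.$$

The claim is trivial if $\lambda^{p_0}\le\rho$, so assume $\lambda^{p_0}>\rho$.

**Step 1: A count in one dimension.** For $u\in H^s(0,1)$, let $n(u,\mu)$ be the number of components of $\{u'\ne0\}$ on which $|u'|$ exceeds $\mu$ somewhere. We claim that

$$
n(u,\mu)\lesssim1+(\|u\|_{H^s}/\mu)^{p_0}.\tag{12}
$$

The squared seminorm $|u|_J^2$ is continuous and superadditive in the interval $J$. Hence $[0,1]$ can be cut into $O(k)$ intervals with $|J|\le1/k$ and $|u|_J^2\le\|u\|_{H^s}^2/k$. On each of them, $u'$ is within

$$C|J|^{s-3/2}|u|_J\le Ck^{1-s}\|u\|_{H^s}$$

of a polynomial $q$ of degree less than $s$. Choose $k\asymp1+(\|u\|_{H^s}/\mu)^{p_0}$ so that this error is below $\mu/2$.

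Only $O(k)$ components have a partition point in their closure. Every other counted component lies inside one $J$, and $u'$ vanishes at its ends. It thus contains a root of the nonzero polynomial $q^2-\mu^2/4$. There are $O(1)$ such roots in each $J$, which proves (12).

**Step 2: From cubes to lines.** By (4), the number of $Q\in\mathcal D_\rho$ with $\|\nabla(v-\pi_Qv)\|_{L^\infty(Q)}>\lambda/8$ is at most

$$C\rho\lambda^{-2}=C\rho\,\lambda^{-(d+1)p_0}\le C\rho^{1-d}\lambda^{-p_0}.$$

Let $Q$ be any other cube counted in (6). Markov's inequality for the polynomial $\nabla\pi_Qv$ shows that $|\nabla v|\ge\Gamma_Q(v)/2$ on a fixed fraction of $Q$. Since $Q$ is crossing, $|v|\le(1+\sqrt d)\rho\,\Gamma_Q(v)$ on $Q$. That fraction of $Q$ therefore lies in the union of the sets

$$S_{i,\mu}=\{|\partial_iv|>\mu,\ |v|\le C\rho\mu\},$$

taken over $i\le d$ and dyadic $\mu$ with $\lambda\lesssim\mu\lesssim1$.

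Let $u$ be the restriction of $v$ to a line in direction $i$. It is monotone on each component of $\{u'\ne0\}$, so the line meets $S_{i,\mu}$ in length $O(\rho\,n(u,\mu))$. By extension and Plancherel's theorem, the integral of $\|u\|_{H^s}^2$ over these lines is $O(\|v\|_{\mathcal H}^2)$. As $p_0\le2$, (12) gives $|S_{i,\mu}|\lesssim\rho\mu^{-p_0}$. Summing over $i$ and $\mu$ and dividing by $\rho^d$ proves (6).

### D.2 The case $\alpha=1/2$

**Step 1: Proof of (7).** Given points $x,x_1,\dots,x_k$, let $r=\min(1,\min_l|x-x_l|)$. Let $\chi$ be a smooth bump supported in the open unit ball with $\chi(0)=1$. For a unit vector $e$, the function

$$y\mapsto r^{1/2}\,\big(e\cdot(y-x)\big)\,\chi\big((y-x)/r\big)$$

has $\mathcal H$ norm $O(1)$. Its gradient is $r^{1/2}e$ at $x$ and zero at each $x_l$. By (5), the conditional covariance of $\nabla h(x)$ given all the $\nabla h(x_l)$ is at least a constant times $rI$. Hence any ball of radius $2\mu$ has conditional probability $O(\mu^dr^{-d/2})$.

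For $t<1$ we have $|\{x:r\le t\}|\lesssim kt^d$, which gives $\int_\Omega r^{-d/2}dx\lesssim\sqrt k$. Integrating one point at a time, we obtain for every deterministic $v\in\mathcal H$

$$
\mathbb E\,\big|\{|\nabla h+\nabla v|\le2\mu\}\big|^k\le(C\mu^d\sqrt k)^k.\tag{13}
$$

Fix an integer $q\ge1$, and let $\mu=2^{-i}$ with $i\ge0$. By (F2), there is an integer $k$ with $q+i\le k\le C_q\,\mu^{-2d/(d+1)}$ such that $\{\nabla v:v\in B_c\}$ has a uniform $\mu$-net of size at most $e^k$. For $t\ge2eC$, (13) and a union bound give

$$\mathbb P\Big(\sup_{v\in B_c}\big|\{|\nabla h+\nabla v|\le\mu\}\big|>t\mu^d\sqrt k\Big)\le(eC/t)^k\le2^{-i}(eC/t)^q.$$

Now $\mu^d\sqrt k\le C_q^{1/2}\mu^\kappa$. Summing over $i$ shows that

$$A'=\sup_{\lambda>0}\ \sup_{v\in B_c}\ \lambda^{-\kappa}\,\big|\{|\nabla h+\nabla v|\le\lambda\}\big|$$

has tails $O(t^{-q})$ for every $q$. This proves (7).

**Step 2: Proof of (6).** Let $\gamma=6/13<1/2$. Let $\Lambda\ge1$ bound the supremum norm and the $\gamma$-Hölder constant of $\nabla g$ for all $v\in B_c$. We can choose $\Lambda$ with finite moments of all orders.

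For $0<\mu<\Lambda$, we count the crossing cubes $Q\in\mathcal D_\rho$ with $\mu<\Gamma_Q(g)\le2\mu$. Choose a dyadic $r\asymp(\mu/\Lambda)^{13/6}$ such that $\nabla g$ varies by at most $\mu/(2\sqrt d)$ on each cube of side $r$. Put $S=\{|\nabla g|\le3\mu\}$.

If $\rho>r$, the count is at most $\rho^{-d}|S|\le\rho^{1-d}r^{-1}|S|$.

If $\rho\le r$, let $P\in\mathcal D_r$ contain a counted cube. Then $P\subseteq S$, and some fixed partial derivative of $g$ has modulus at least $\mu/(2\sqrt d)$ throughout $P$. The counted cubes in $P$ lie in $\{x\in P:|g|\le C\rho\mu\}$, which has measure $O(\rho r^{d-1})$. There are at most $r^{-d}|S|$ such cubes $P$, so the count is again $O(\rho^{1-d}r^{-1}|S|)$.

We have $\kappa-13/6+p\ge0$: there is equality for $d=2$, and $\kappa\ge9/4$ for $d\ge3$. The count is therefore at most

$$C\rho^{1-d}A'\Lambda^{13/6}\mu^{\kappa-13/6}\le C\rho^{1-d}A'\Lambda^{\kappa+p}\mu^{-p}.$$

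Summing over $\mu=2^i\lambda<\Lambda$ with $i\ge0$ proves (6). ∎

## Appendix E. Proof of Lemma 5

Put $\delta=2^{-j}$ and $A_j=A+\delta^{-3/2}\|\Delta_jh\|_{L^{16}}$. By (4) and (5), $\Delta_jh(x)$ is a centered Gaussian variable with variance $O(\delta^3)$. Hence each moment of $A_j$ is bounded uniformly in $j$.

We fix $h$ and write $\lesssim_A$ for an inequality up to a constant times a fixed power of $A_j$. Let $\mathcal T=\{\Delta_j\sigma(h+v):v\in B_c\}$. By (2), $w_j(\mathcal F_c)\le\|a\|_\infty\,\mathbb E_h\,w_j(\mathcal T)$. It thus suffices to show that $w_j(\mathcal T)\lesssim_A\delta^{3/2-\theta}$.

**Step 1: Cubes with small gradient.** For $g=h+v$ and $\lambda>0$, let $E_\lambda$ be the union of the cubes $R\in\mathcal D_\delta$ with $\Gamma_R(g)\le\lambda$. We claim that

$$
\|\mathbf 1_{E_\lambda}\Delta_j\sigma(g)\|\lesssim_A\delta^{3/2}\lambda^{1-p/2}+\delta^s.\tag{14}
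$$

Since $\Delta_j$ annihilates constants, a cube with $\Gamma_R(g)\le2\mu$ contributes $O(\delta^{d+2}\mu^2)$ to the squared norm. Apply (6) at the levels $\mu=2^{-i}\lambda$, $i\ge1$. The crossing cubes then contribute $O(A\delta^3\lambda^{2-p})$ in total.

On a non-crossing cube, $\sigma(g)$ equals $g$ or $0$, so $|\Delta_j\sigma(g)|\le|\Delta_jh|+|\Delta_jv|$. By (4), $\|\Delta_jv\|\lesssim\delta^s$. If $\alpha=1/2$, Hölder's inequality and (7) give

$$\|\mathbf 1_{E_\lambda}\Delta_jh\|\le\|\Delta_jh\|_{L^{16}}\,|E_\lambda|^{7/16}\lesssim_A\delta^{3/2}\min(1,\lambda)^{7\kappa/16}.$$

Finally, $7\kappa/16\ge1-p/2$. Both sides equal $7/12$ for $d=2$, they equal $63/64$ and $9/14$ for $d=3$, and the left side exceeds $1$ for $d\ge4$. This proves (14). Taking $\lambda=A$ shows that every element of $\mathcal T$ has norm $\lesssim_A\delta^{3/2}$.

**Step 2: Encoding a neuron.** Fix $\lambda\in(0,1]$, and set

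$$\eta=\lambda\delta,\qquad K(\lambda)=\lambda^{-3p/(d+2)}\eta^{-2\theta},\qquad e_Q=\ell_Q^{3/2}|v|_Q.$$

Call a dyadic cube *active* if it is crossing and $\Gamma_Q(g)>\lambda$. By (6) and superadditivity, for every $t>0$,

$$
\#\{Q\text{ active}:e_Q>t\}\le\sum_{\rho\text{ dyadic}}\min\big(A\rho^{1-d}\lambda^{-p},\,C\rho^3t^{-2}\big)\lesssim_A\lambda^{-3p/(d+2)}t^{-2\theta}.\tag{15}
$$

Indeed, the terms decay geometrically on both sides of $\rho^{d+2}\asymp A\lambda^{-p}t^2$.

Starting from $\Omega$, split a cube into its $2^d$ children whenever it is active, $\ell_Q>\delta$ and $e_Q>\eta$. The *record* of $v$ consists of:

- the resulting tree;
- the type of each leaf, which is *positive* or *negative* (non-crossing, with that sign), *flat* (crossing, with $\Gamma_Q\le\lambda$), or *active*;
- at each node $Q$, the coefficients of $\pi_Qv$ in the monomial basis rescaled to $Q$, rounded to multiples of $\eta$.

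If $Q'$ is a child of a split cube $Q$, then $\|\pi_{Q'}v-\pi_Qv\|_{L^\infty(Q')}\lesssim e_Q$ by (4). Given the rounded coefficients at $Q$, a prefix code therefore describes all its children with $O(1+\log(e_Q/\eta))$ bits. The root needs $O(\log(2/\eta))$ bits. Summing (15) over $t=2^i\eta$, $i\ge0$, shows that the whole record needs $\lesssim_AK(\lambda)$ bits.

**Step 3: Neurons with the same record are close.** Suppose that $g=h+v$ and $g'=h+v'$ have the same record. Put $D=\Delta_j(\sigma(g)-\sigma(g'))$. We claim that

$$
\|D\|\lesssim_A\delta^{3/2}\lambda^{1-p/2}+\delta^s.\tag{16}
$$

For $R\in\mathcal D_\delta$, let $b_R=\delta^{3/2}(|v|_R+|v'|_R)$, so that $\sum_R\delta^db_R^2\lesssim\delta^{2s}$. An active leaf $Q$ either has side $\delta$ or satisfies $e_Q\le\eta$ for both $v$ and $v'$. The rounded polynomials agree. Hence (4) gives a constant $C_0\ge1$ such that, for every $R$ in an active leaf,

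$$
\|g-g'\|_{L^\infty(R)}\le C_0(\eta+b_R).\tag{17}
$$

We divide the cubes $R$ into four groups.

1. *$g$ and $g'$ are both positive or both negative throughout $R$.* Then $D$ equals $\Delta_j(v-v')$ or $0$ on $R$, so these cubes contribute $O(\delta^{2s})$ to $\|D\|^2$. This group covers all positive and negative leaves.

2. *$\Gamma_R(g)$ and $\Gamma_R(g')$ are both at most $2C_0\lambda$.* These cubes are controlled by applying (14) to $g$ and to $g'$. This group covers all flat leaves.

3. *$R$ is in neither group above, and $b_R\ge\eta$.* Then $R$ lies in an active leaf. By (17), these cubes contribute $O(\delta^{2s})$.

4. *All remaining cubes.* Here (17) gives $|g-g'|\le2C_0\lambda\delta$ on $R$. As $R$ is not in group 1, both $\min_R|g|$ and $\min_R|g'|$ are at most $2C_0\lambda\delta$. As $R$ is not in group 2, it is active for $g$ or for $g'$. By (6), there are at most $2A\delta^{1-d}\lambda^{-p}$ such cubes. Each contributes $O(\delta^d\eta^2)$, for a total of $O(A\delta^3\lambda^{2-p})$.

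This proves (16).

**Step 4: Chaining.** Let $\lambda_i=2^{-i}$, and let $I\ge0$ be the first index with $\lambda_I^{1-p/2}\le\delta^{d/2}$. For each $i\le I$, Steps 2 and 3 give a net of $\mathcal T$ with radius $\lesssim_A\delta^{3/2}\lambda_i^{1-p/2}$ and log-cardinality $\lesssim_AK(\lambda_i)$.

We chain from the origin through these nets, using the norm bound from Step 1 for the first link. The final remainder has norm $\lesssim_A\delta^s$ and lies in a space of dimension $O(\delta^{-d})$. Therefore

$$
w_j(\mathcal T)\lesssim_A\sum_{i=0}^I\delta^{3/2}\lambda_i^{1-p/2}\sqrt{K(\lambda_i)}+\delta^{s-d/2}=\delta^{3/2-\theta}\sum_{i=0}^I\lambda_i^{\frac{6-p(d+5)}{2(d+2)}}+\delta^{3/2}.
$$

Since $6-p(d+5)=(d-1)/(d+4)>0$, the last sum is bounded. ∎

## Appendix F. Proof of Theorem 6

The lower bound is Lemma 3. For the upper bound, put $\nu=3/2-\theta=s_*-d/2>0$ and $\varepsilon=2^{-Js_*}$. We cover each term of $f=P_0f+\sum_j\Delta_jf$ separately. Sudakov's inequality and Lemma 5 give

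$$\log N(t,\Delta_j\mathcal F_c)\lesssim2^{-2j\nu}t^{-2}\qquad(t>0).$$

For $j\ge J$, take the radius $\varepsilon2^{-(j-J)\nu/2}$. The log-cardinality is $O(2^{Jd}2^{-(j-J)\nu})$.

For $j<J$, first cover at radius $2^{-js_*}$, with log-cardinality $O(2^{jd})$. Then refine each ball to radius $\varepsilon2^{-(J-j)}$ by the volume bound in dimension $O(2^{jd})$. The log-cardinality becomes $O(2^{jd}(J-j+1))$.

Covering $P_0\mathcal F_c$ at radius $\varepsilon$ costs $O(J+1)$. The radii sum to $O(\varepsilon)$, and the log-cardinalities sum to $O(2^{Jd})=O(\varepsilon^{-d/s_*})$. ∎

## Appendix G. Proof of Theorem 7

By Theorems 2 and 6, $\log N(\varepsilon,\mathcal F_c)\asymp\varepsilon^{-d/t}$ for every $c>0$, where $t=s$ or $t=s_*$. We show that $\mathcal M_n\asymp n^{-2t/(2t+d)}$.

For the upper bound, take an $\varepsilon$-net of $\mathcal F_c\cap\{\|f\|_\infty\le1\}$ with centers in that set, and minimize the empirical squared loss over the net. Bernstein's inequality and a union bound give $\mathbb E\|\hat f-f\|^2\lesssim\varepsilon^2+\varepsilon^{-d/t}/n$. Choose $\varepsilon=n^{-t/(2t+d)}$.

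For the lower bound, choose $c'\le c$ so that every $f\in\mathcal F_{c'}$ has $\|f\|_\infty\le1/2$. For a large constant $K$ and small $\varepsilon$,

$$\log N(2\varepsilon,\mathcal F_{c'})-\log N(K\varepsilon,\mathcal F_{c'})\gtrsim\varepsilon^{-d/t}.$$

Hence some ball of radius $K\varepsilon$ contains a $2\varepsilon$-separated subset of $\mathcal F_{c'}$ with log-cardinality $\gtrsim\varepsilon^{-d/t}$. For each member $f$, let $y\in\{-1,1\}$ have conditional mean $f(x)$. The pairwise Kullback–Leibler divergences of the $n$-sample laws are $O(nK^2\varepsilon^2)$. When $\varepsilon$ is a small constant multiple of $n^{-t/(2t+d)}$, Fano's inequality gives $\mathcal M_n\gtrsim\varepsilon^2$. ∎

## Appendix H. Proof of Theorem 8

**Part 1.** Theorem 2 gives $\mathcal F=\mathcal H$. The inclusion in $\mathcal B$ is strict because $\mathcal H\subseteq C^1$.

**Part 2.** If the Barron ball of radius $R$ approximates $\mathcal F_c$ within $\varepsilon$, then Theorem 6 and (F3) give $\varepsilon^{-d/s_*}\lesssim(R/\varepsilon)^{d/s}$. Thus $R\gtrsim\varepsilon^{-\theta/s_*}$, which is the stated bound.

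The class $\mathcal F_c$ is bounded in $L^2$, symmetric, and closed under countable convex combinations. Its span with the gauge norm is therefore a Banach space, continuously embedded in $L^2$. If $\mathcal F_c\subseteq\mathcal B$, the closed graph theorem would make $\mathcal F_c$ bounded in $\mathcal B$. This contradicts the bound on $R$.

**Part 3.** The affine functions $z\cdot\tilde x$ with $|z|=1$ form a bounded subset of $\mathcal H$. By homogeneity, the positive and negative parts of a representing measure can be realized by the neurons with $a>0$ and $a<0$, respectively.

**Part 4.** Let $f=\mathbb E[a\sigma(g)]$ with $g=h+v$. By dominated convergence, $f$ is differentiable at every interior point $x$ where $\mathbb P(g(x)=0)=0$.

Fix a segment with direction $e$. For $x$ in its relative interior, let $E_x$ be the event that $x$ is a density point of the zeros of $g$ on the segment. By Fubini's theorem and Lebesgue's density theorem, it suffices to show that $\mathbb P(E_x)=0$ for each such $x$.

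For small $t>0$, define

$$L_tu=t^{-3/2}\big(u(x+te)-u(x)-t\,\partial_eu(x)\big).$$

By (F1), these functionals are uniformly bounded on $\mathcal H$. As $t\to0$, they tend to zero on smooth functions, and hence on every element of $\mathcal H$. On the other hand, apply (5) to a bump of radius $t/2$ and height $t^{3/2}$ centered at $x+te$. This gives $\operatorname{Var}(L_th)\gtrsim1$, so $\mathbb P(|L_th|\le\epsilon)\lesssim\epsilon$ uniformly in $t$.

On $E_x$ we have $g(x)=\partial_eg(x)=0$. Therefore $L_th=-L_tv\to0$ along the set $\{t:g(x+te)=0\}$, which has density one at zero. Fatou's lemma gives, for every $\epsilon>0$,

$$\mathbb P(E_x)\le\liminf_{r\to0}\frac1r\int_0^r\mathbb P(|L_th|\le\epsilon)\,dt\lesssim\epsilon.$$

Thus $\mathbb P(E_x)=0$. The differentiability property passes to finite linear combinations. Since $d\ge2$, a kink hyperplane that meets the interior of $\Omega$ contains a segment, and the corresponding neuron is differentiable at no point of that segment. ∎
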